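# A Product Law for Entropy-Based Active Learning of Multi-Output Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

When all outputs of a multi-output Gaussian process are measured together, a standard active learning rule queries the input whose predictive covariance has the largest determinant. This determinant is known to converge to zero. We ask whether every output is then learned, and show that it need not be. After $n$ queries, the largest predictive variance is at most of order $\gamma_1(n)\cdots\gamma_P(n)/n$, where $\gamma_p$ is the maximum information gain of output $p$. The product cannot be replaced by the familiar sum. For a family of stationary convolution processes on the unit cube, the bound is attained up to logarithms. Once the product grows as a power of $n$ above one, the rule stops querying an entire region and never learns one output there. In contrast, for every linear model of coregionalization with stationary latent kernels, the rule learns each output at that output's optimal exponent, outside a set of vanishing volume.

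## 1 Introduction

Active learning (AL) with Gaussian processes (GPs) often queries the input of largest predictive entropy. Li et al. (2022) developed this approach for multi-output GPs (MOGPs) under safety constraints. With $P$ outputs observed together, their rule maximizes $\det\Sigma_n(x)$, where $\Sigma_n(x)$ is the posterior covariance of the noise-free output vector. They prove that the average determinant is $O(\sum_p\gamma_p(n)/n)$, and conclude that the predictive uncertainty converges.

A determinant is small as soon as one eigenvalue is small enough. An input where some outputs are known very precisely can therefore look uninformative while another output is still unknown there. The decay of the determinant does not settle whether this can go on forever.

We answer this question for both model classes of Li et al. (2022), the linear model of coregionalization (LMC) and the convolution process. Our contributions are:

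- **A product bound.** For every continuous, nondegenerate MOGP, the largest predictive variance is $O(\prod_p\gamma_p(n)/n)$. We also sharpen the determinant bound to $O(\prod_p(\gamma_p(n)/n))$.
- **A guarantee for the LMC.** With arbitrary stationary latent kernels, output $p$ has variance $n^{o(1)}\gamma_p(n)/n$ on most of the domain. No design has a better exponent.
- **Sharpness and failure for convolution processes.** For every input dimension and every $P\ge2$, a Matérn process together with delayed local averages of itself attains the product bound up to logarithms. If $\prod_p\gamma_p(n)\asymp n^\kappa$ with $\kappa>1$, the rule is inconsistent on these processes. Two Matérn-based outputs with latent smoothness $5/2$ suffice in dimension 14.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the theorems, Section 5 gives examples, and Section 6 concludes. Full proofs are in the supplement.

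## 2 Related Work

Safe AL with GPs was developed by Schreiter et al. (2015) and Zimmer et al. (2018). The closest work to ours is Li et al. (2022), whose determinant bound is, to our knowledge, the only convergence rate available for the fully observed rule. That bound remains valid in our counterexample. What fails is the step from the determinant to the individual outputs. Determinant and entropy criteria for several outputs also appear in Zhang et al. (2016), Buisson-Fenet et al. (2020) and Chang and Sung (2025). In the setting of benchmark selection, Smola (2026) remarks that entropy rewards relative rather than absolute reductions of variance.

Bounding sums of predictive variances by information gain is due to Srinivas et al. (2012). Janz et al. (2026) determined the exact order of the maximum information gain for Matérn and squared exponential kernels. Local information gain on small cubes was used by Janz et al. (2020).

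For noise-free interpolation, greedy variance maximization is analyzed by Santin and Haasdonk (2017), and matrix-valued versions by Wittwar and Haasdonk (2019). Bect et al. (2019) prove consistency for a broad class of sequential GP designs, and Yarotsky (2013) shows that expected improvement can be inconsistent. The failure studied here cannot occur with a single output.

Our proofs use two further standard ideas: lower bounds from translated bump functions (see Ritter, 2000) and sampling inequalities (Narcowich et al., 2005).

## 3 Methods

### 3.1 GP Regression

Let $\mathcal X\subset\mathbb R^D$ be compact. Let $f=(f_1,\dots,f_P)$ be a centered GP with continuous covariance $\eta(x,x')\in\mathbb R^{P\times P}$. We assume $\eta(x,x)\succ0$ on $\mathcal X$, since otherwise the determinant at some input is zero from the start.

A query at $x_k$ returns $y_k=f(x_k)+\epsilon_k$, with independent noise $\epsilon_k\sim\mathcal N(0,\Lambda)$ and $\Lambda=\mathrm{diag}(\sigma_1^2,\dots,\sigma_P^2)\succ0$. Hyperparameters are fixed. We write $\Sigma_n(x)$ for the posterior covariance of $f(x)$ after $n$ queries, and set

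$$V_n=\max_{x\in\mathcal X}\lambda_{\max}(\Sigma_n(x)),\qquad \gamma_p(n)=\max_{x_1,\dots,x_n\in\mathcal X}\tfrac12\log\det\big(I+\sigma_p^{-2}[\eta_{pp}(x_i,x_j)]_{i,j}\big).$$

An LMC has $f=Wg=\sum_{l=1}^L w_lg_l$, with independent scalar GPs $g_l$. In a convolution process, each output is a sum of latent GPs convolved with output-specific smoothing kernels (Higdon, 2002; Álvarez and Lawrence, 2011).

### 3.2 Safe AL

The first $n_0$ inputs are arbitrary. For $k>n_0$, the **determinant rule** picks

$$x_k\in\arg\max_{x\in S_k}\det\Sigma_{k-1}(x).\tag{1}$$

Here $S_k\subseteq\mathcal X$ is the current safe set, and we assume the maximum is attained. Ties are broken arbitrarily. As in the analysis of Li et al. (2022), the maximum is over the whole set and not over a finite pool. The rule is *unconstrained* if $S_k=\mathcal X$ for all $k$, and *consistent* if $V_n\to0$.

Rule (1) maximizes the entropy of $f(x)$. The **noisy entropy rule** maximizes the entropy of the observation, that is, $\det(\Lambda+\Sigma_{k-1}(x))$. For $P=1$ the two rules coincide.

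Constants $c,C,K>0$ may depend on the model, on $\mathcal X$ and on $n_0$, but not on $n$.

## 4 Asymptotic Convergence Analysis

### 4.1 Uncertainty Bound

We begin with a bound that needs no structure on the kernel.

**Theorem 1.** *Under rule (1), for arbitrary safe sets and arbitrary points $\hat x_k\in S_k$,*

$$\Big(\frac1n\sum_{k=n_0+1}^n\lambda_{\max}\big(\Sigma_{k-1}(\hat x_k)\big)^{1/P}\Big)^P\le \frac Cn\prod_{p=1}^P\gamma_p(n).$$

*If the rule is unconstrained and $n>2n_0$, then*

$$\max_{x\in\mathcal X}\det\Sigma_n(x)\le C\prod_{p=1}^P\frac{\gamma_p(n)}n,\qquad V_n\le\frac Cn\prod_{p=1}^P\gamma_p(n).\tag{2}$$

The proof (Section C) combines Hadamard's and Hölder's inequalities with the fact that no eigenvalue of $\Sigma_n(x)$ falls below order $1/n$.

The unconstrained rule is thus consistent whenever $\prod_p\gamma_p(n)=o(n)$. This covers squared exponential LMCs and Gaussian convolution processes, whose information gains are polylogarithmic.

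For comparison, the unconstrained noisy entropy rule satisfies

$$V_n\le\frac Cn\sum_{p=1}^P\gamma_p(n).\tag{3}$$

This follows from the standard argument of Srinivas et al. (2012), recalled in Section C. Li et al. (2022) prove the same sum bound for the rule that queries one output at a time.

### 4.2 Convergence Guarantee

For rough kernels the product in (2) exceeds $n$. In the LMC, this does no harm. Write $|\cdot|$ for the volume of a set.

**Theorem 2.** *Let $f=Wg$, where $W$ has rank $P$ and the latent kernels are nonzero, continuous and stationary on $\mathbb R^D$. For every $\varepsilon>0$ there is $\delta>0$ such that the following hold for every output $p$ and all large $n$.*

1. *Under the unconstrained rule (1),*
$$\big|\{x\in\mathcal X:\Sigma_n(x)_{pp}>n^{\varepsilon}\gamma_p(n)/n\}\big|\le Cn^{-\delta}.$$
2. *Under any design of $n$ inputs,*
$$\big|\{x\in\mathcal X:\Sigma_n(x)_{pp}<n^{-\varepsilon}\gamma_p(n)/n\}\big|\le Cn^{-\delta}.$$

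*If in addition $\mathcal X$ is the closure of its interior and every $\gamma_p(n)$ is $O(n^{1-c})$ for some $c>0$, then the unconstrained rule is consistent.*

The last statement covers any mixture of Matérn and squared exponential latent kernels on a convex body. For these models it supplies the missing step from the determinant to the outputs.

The idea is that stationarity gives a matrix lower bound on $\Sigma_n(x)$ at most inputs. The determinant of this lower bound nearly matches an upper bound on $\det\Sigma_n(x)$, so no eigenvalue has room to be large. Section D gives the details.

### 4.3 Extension to Convolution Processes

Theorem 2 does not extend to stationary convolution processes.

Fix $D\ge1$, $P\ge2$, $\nu>0$ and $m>D/2$, and let $\mathcal X=[0,1]^D$. Let $g$ be a Matérn-$\nu$ GP on $\mathbb R^D$. Let $B_m$ be the Bessel kernel, whose Fourier transform is $(1+|\omega|^2)^{-m/2}$. Put $G=\chi B_m$, where $\chi\ge0$ is smooth, equals one near the origin, and is supported in the ball of radius $0.05$. Choose distinct delays $r_2,\dots,r_P\in[0.6,0.7]$ and define

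$$f_1(x)=g(x),\qquad f_p(x)=(G*g)(x-r_pe_1)\quad(2\le p\le P).\tag{4}$$

Thus the first output is the signal, and the others are delayed local averages of it. A Matérn-$\nu$ process is itself an integrable kernel convolved with a Matérn-$\nu/2$ process. Hence (4) is a stationary convolution process with one latent GP and integrable smoothing kernels. After rescaling, it meets the boundedness assumptions in the convolution process theorem of Li et al. (2022).

Set

$$\alpha=\frac D{2\nu+D},\qquad\beta=\frac D{2\nu+2m+D},\qquad\kappa=\alpha+(P-1)\beta,$$

and define the boxes

$$\mathcal U=[0.75,1]\times[0.05,0.95]^{D-1},\qquad\mathcal U'=[0.8,0.95]\times[0.1,0.9]^{D-1}.$$

**Theorem 3.** *The process (4) has $\eta(x,x)\succ0$ and $\prod_p\gamma_p(n)\asymp n^\kappa$. For any noise levels and any initial inputs, the unconstrained rule (1) satisfies*

$$\max_{x\in\mathcal X}\det\Sigma_n(x)\asymp n^{\kappa-P}\to0.$$

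*Moreover:*

1. *If $\kappa>1$, only finitely many queries fall in $\mathcal U$, and*
$$\inf_n\min_{x\in\mathcal U'}\Sigma_n(x)_{11}>0.$$
2. *If $\kappa\le1$, then for all large $n$,*
$$\frac{n^{\kappa-1}}{(\log n)^K}\le\int_{\mathcal X}\Sigma_n(x)_{11}\,dx\le V_n\le Cn^{\kappa-1}.$$

For fixed $D$, $P$ and $m$, varying $\nu$ moves $\kappa$ through all of $(0,1]$ and beyond. So the exponents in (2) are sharp, and so is the exponent in the consistency condition $\prod_p\gamma_p(n)=o(n)$.

The mechanism is as follows. In the left half of the cube, the delayed outputs average the signal outside $\mathcal X$. Each must be learned from its own observations, at rate $n^{\beta-1}$. The determinant there has order $n^{\kappa-P}$.

In $\mathcal U$, the delayed outputs average the signal over the left half, where it is measured directly. They are learned at the parametric rate $1/n$ without any query in $\mathcal U$. The determinant in $\mathcal U$ is therefore at most about $\Sigma_n(x)_{11}\,n^{-(P-1)}$. The rule has no reason to go there unless $\Sigma_n(x)_{11}$ is at least about $n^{\kappa-1}$.

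The main work, in Section E, is to prove that the rule's own queries cover the left half evenly enough to produce the parametric rate.

## 5 Examples

The table evaluates Theorem 3 and bound (3) for the process (4). Logarithmic factors are omitted.

| $D$ | $P$ | $\nu$ | $m$ | $\kappa$ | $V_n$, determinant rule | Bound (3), noisy entropy rule |
|---|---|---|---|---|---|---|
| 1 | 2 | 5/2 | 1 | 7/24 | $n^{-17/24}$ | $n^{-5/6}$ |
| 1 | 4 | 1/2 | 1 | 5/4 | bounded below | $n^{-1/2}$ |
| 1 | 8 | 5/2 | 1 | 25/24 | bounded below | $n^{-5/6}$ |
| 14 | 2 | 5/2 | 8 | 108/95 | bounded below | $n^{-5/19}$ |

For two outputs, $\kappa>1$ is equivalent to $4\nu(\nu+m)<D^2$. For any $D$, $\nu$ and $m$, adding enough delayed outputs makes the rule inconsistent, although each added output only provides more information about $g$.

The last row uses the dimension, number of outputs and latent smoothness of the engine experiment of Li et al. (2022). It says nothing about that dataset, which they model by an LMC with partial observations. Their ablation on simulated data found partial observation more data-efficient than full observation. On the process (4), the ratio of the two rules' largest variances tends to infinity.

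## 6 Conclusion

A vanishing determinant does not imply that every output is learned. The worst-case variance under the determinant rule is governed by the product of the information gains, and this is sharp among stationary convolution processes. Stationary LMCs avoid the loss on most of the domain. Adding the noise covariance inside the determinant restores the sum for every kernel.

Our results are asymptotic and assume fixed hyperparameters. We leave open the logarithmic gap in Theorem 3, which includes consistency at $\kappa=1$ exactly.

---

# Supplementary Material

## Overview

Section A lists five lemmas and Section B proves them. Sections C, D and E prove Theorems 1, 2 and 3.

Throughout, we use that $\Sigma_n(x)$ is nonincreasing in $n$. We also use that $F(S)=\log\det(I+S)$ is monotone, concave and subadditive on positive trace-class operators, with $F(tS)\le\max(1,t)F(S)$.

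## A Additional Lemmas

### A.1 Inequalities

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $\eta$, and put

$$E_n(h)=\|h\|_{\mathcal H}^2+\sum_{k=1}^nh(x_k)^\top\Lambda^{-1}h(x_k).$$

**Lemma 4.** *For every design and every $a\in\mathbb R^P$,*

$$a^\top\Sigma_n(x)a=\max_{h\ne0}\frac{(a^\top h(x))^2}{E_n(h)}.$$

*Consequently $\Sigma_n(x)\succeq cI/(n+1)$ on $\mathcal X$, and for any nonzero $h_1,\dots,h_j\in\mathcal H$,*

$$\Sigma_n(x)\succeq\frac1j\sum_{i=1}^j\frac{h_i(x)h_i(x)^\top}{E_n(h_i)}.\tag{5}$$

If $f$ is a linear image of a latent GP, then $\mathcal H$ is the image of the latent RKHS with the quotient norm. The first formula and (5) then also hold with latent test functions and their latent norms.

**Lemma 5.** *Let $s>D/2$ and $\mathcal A=[0,\tfrac12]\times[0,1]^{D-1}$, and let $\ell$ be small enough. Suppose every ball of radius $\ell$ centered in $\mathcal A$ contains at least $\mu>0$ of the points $x_k$, counted with multiplicity. Then every $u\in H^s(\mathbb R^D)$ satisfies*

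$$\int_{\mathcal A}u^2\le C\Big(\frac{\ell^D}\mu\sum_ku(x_k)^2+\ell^{2s}\|u\|_{H^s}^2\Big).$$

### A.2 Mutual information

For $a\ne0$ and a finite set $T$ of query indices, let

$$J(a,T)=\tfrac12\log\det\Big(I+\frac{[a^\top\eta(x_j,x_k)a]_{j,k\in T}}{a^\top\Lambda a}\Big).$$

Note that $J(e_p,T)\le\gamma_p(|T|)$.

**Lemma 6.** *For every design and every basis $a_1,\dots,a_P$ of $\mathbb R^P$, with $C$ depending on the basis,*

$$\sum_{k\in T}a_i^\top\Sigma_{k-1}(x_k)a_i\le CJ(a_i,T),\qquad\Big(\sum_{k\in T}\det\Sigma_{k-1}(x_k)^{1/P}\Big)^P\le C\prod_{i=1}^PJ(a_i,T).$$

**Lemma 7.** *Suppose a stationary scalar kernel has spectral density at most $C(1+|\omega|)^{-2\tau-D}$, where $\tau>0$. Let $\mathbf K$ be its Gram matrix on $N\ge1$ points in a cube of side $r\le1$. Then*

$$\log\det(I+\mathbf K)\le C\Big(\log^{D+1}(2+N)+(Nr^{2\tau})^{D/(2\tau+D)}\Big).$$

The case $r=1$ is contained in Janz et al. (2026). We need the dependence on $r$.

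### A.3 Peak functions for stationary kernels

**Lemma 8.** *Let $k$ be a nonzero continuous stationary kernel on $\mathbb R^D$, with RKHS $\mathcal H_k$. Let $\Gamma(n)$ be its maximum information gain on $\mathcal X$ at unit noise. Fix $\varepsilon>0$ and $R>0$ with $\mathcal X\subseteq\{|x|\le R\}$. For all large $n$ there is $\psi\in\mathcal H_k$ with $\psi(0)=1$ and*

$$\|\psi\|^2+n\int_{|x|\le R}\psi^2\le\frac{n^{1+\varepsilon}}{\Gamma(n)}.$$

## B Proof of Additional Lemmas

### B.1 Proof of Lemma 4

By the Woodbury identity, the posterior covariance function is the reproducing kernel of $\mathcal H$ equipped with the squared norm $E_n$. This gives the variational formula. It implies $\Sigma_n(x)\succeq h(x)h(x)^\top/E_n(h)$, and averaging gives (5).

For a unit vector $a$, take $h=\eta(\cdot,x)a$. Compactness and $\eta(x,x)\succ0$ give $a^\top h(x)\ge c$ and $E_n(h)\le C(n+1)$. ∎

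### B.2 Proof of Lemma 5

Let $b$ be an integer, fixed below. Tile $\mathcal A$ by congruent cubes $Q$ with side between $3b\ell$ and $6b\ell$. Split each $Q$ into $b^D$ congruent subcubes. Each subcube contains a ball of radius $\ell$ in its interior, and hence at least $\mu$ queries. Among the queries in the $i$-th such ball, let $z_i$ minimize $u^2$.

By Markov's inequality for polynomials, we can fix $b=b(s,D)$ so that every polynomial $q$ of degree less than $\lceil s\rceil$ satisfies

$$\sup_Q|q|\le2\max_i|q(z_i)|.$$

The Bramble–Hilbert lemma for real orders (Dupont and Scott, 1980), with Sobolev embedding and scaling, provides such a $q$ with

$$\sup_Q|u-q|\le C\ell^{s-D/2}|u|_{H^s(Q)}.$$

Here $|u|_{H^s(Q)}$ is the Sobolev–Slobodeckij seminorm. Therefore

$$\int_Qu^2\le C\ell^D\sum_iu(z_i)^2+C\ell^{2s}|u|_{H^s(Q)}^2.$$

Each $u(z_i)^2$ is at most $\mu^{-1}$ times the sum of $u(x_k)^2$ over its ball, and the balls are disjoint. Sum over $Q$ and use $\sum_Q|u|^2_{H^s(Q)}\le C\|u\|^2_{H^s}$. ∎

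### B.3 Proof of Lemma 6

Let $v_k$ be the variance of $a^\top f(x_k)$ given only the scalars $a^\top y_j$ with $j\in T$ and $j<k$. Then $a^\top\Sigma_{k-1}(x_k)a\le v_k\le C$. The chain rule gives

$$J(a,T)=\tfrac12\sum_{k\in T}\log\Big(1+\frac{v_k}{a^\top\Lambda a}\Big)\ge c\sum_{k\in T}v_k,$$

which is the first claim. Hadamard's inequality gives $\det\Sigma\le C\prod_ia_i^\top\Sigma a_i$. Take $P$-th roots, sum over $T$, and apply Hölder's inequality. ∎

### B.4 Proof of Lemma 7

Center the cube at the origin. Partition frequency space into the cubes $(j+[-\frac12,\frac12)^D)/r$ for $j\in\mathbb Z^D$, and let $t_j$ be their spectral masses. Then $t_0\le C$, and $t_j\le Cr^{2\tau}|j|^{-2\tau-D}$ for $j\ne0$.

For $\omega=(j+\xi)/r$ in the $j$-th cube,

$$e^{i\omega\cdot x}=e^{ij\cdot x/r}\sum_{\mathbf a\in\mathbb N_0^D}\frac{(i\xi)^{\mathbf a}}{\mathbf a!}\,(x/r)^{\mathbf a},$$

and the coefficients have modulus at most $2^{-|\mathbf a|}$. Define $v_{j,\mathbf a}=\big(e^{ij\cdot x_k/r}(x_k/r)^{\mathbf a}\big)_{k\le N}$, so that $|v_{j,\mathbf a}|^2\le N$. Cauchy–Schwarz in $\mathbf a$, followed by integration over $\omega$, gives

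$$\mathbf K\preceq2^D\sum_{j,\mathbf a}t_j2^{-|\mathbf a|}\,v_{j,\mathbf a}v_{j,\mathbf a}^*.$$

By subadditivity, $\log\det(I+\mathbf K)\le\sum_j\Psi(2^DNt_j)$, where

$$\Psi(y)=\sum_{\mathbf a}\log(1+2^{-|\mathbf a|}y)\le C\min\{y,\ \log^{D+1}(2+y)\}.$$

The term $j=0$ gives the logarithm in the claim. The other terms sum to at most

$$\int_{\mathbb R^D}\Psi\big(CNr^{2\tau}|\xi|^{-2\tau-D}\big)\,d\xi=C(Nr^{2\tau})^{D/(2\tau+D)}.$$

The equality follows by scaling, and the bound on $\Psi$ makes the integral finite. ∎

### B.5 Proof of Lemma 8

Let $b=\varepsilon/(3R)$ and $\theta=b\log n$, with $n$ so large that $\theta\ge2$. Write $k_x=k(\cdot-x)$ and define

$$\mathcal T=n\int_{\mathbb R^D}k_x\otimes k_x\,e^{-\theta|x|}dx,\qquad\mathcal E(h)=\|h\|^2+n\int h^2e^{-\theta|x|}dx,$$

$$v(x)=\langle(I+\mathcal T)^{-1}k_x,k_x\rangle=\max_{h\neq0}\frac{h(x)^2}{\mathcal E(h)}.$$

We have $\operatorname{tr}\mathcal T\le Cn$ and $v\le k(0)$. Testing with $k_0$ gives $v(0)\ge c/n$.

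Translation by $x$ preserves the RKHS norm and changes the weight by a factor of at most $e^{\theta|x|}$. Hence

$$v(x)\le e^{\theta|x|}v(0).$$

For $|x|>2/b$ we have $ne^{-\theta|x|}\le e^{-|x|}$. Splitting the integral at this radius,

$$\operatorname{tr}\big(\mathcal T(I+\mathcal T)^{-1}\big)=n\int v(x)e^{-\theta|x|}dx\le Cnv(0)+C\le Cnv(0).$$

For $0\le t\le Cn$ we have $\log(1+t)\le C(\log n)\,t/(1+t)$. Thus $\log\det(I+\mathcal T)\le C(\log n)\,nv(0)$.

Let $x_1,\dots,x_n$ attain $\Gamma(n)$, and put $\mathcal S=\sum_ik_{x_i}\otimes k_{x_i}$. Monotonicity and concavity give

$$2\Gamma(n)\le\log\det(I+\mathcal T+\mathcal S)\le\log\det(I+\mathcal T)+\sum_iv(x_i)\le Cn^{1+bR}v(0).$$

Let $\psi$ attain $v(0)$, normalized so that $\psi(0)=1$. The weight is at least $n^{-bR}$ on $\{|x|\le R\}$, so

$$\|\psi\|^2+n\int_{|x|\le R}\psi^2\le\frac{n^{bR}}{v(0)}\le\frac{Cn^{1+2bR}}{\Gamma(n)}.$$

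Since $2bR<\varepsilon$, the claim follows for large $n$. ∎

## C Proof of Theorem 1

Let $T=\{n_0+1,\dots,n\}$. For $k\in T$, the lower bound in Lemma 4 and rule (1) give

$$\lambda_{\max}(\Sigma_{k-1}(\hat x_k))\le(Cn)^{P-1}\det\Sigma_{k-1}(\hat x_k)\le(Cn)^{P-1}\det\Sigma_{k-1}(x_k).$$

Lemma 6 with the standard basis proves the first claim.

In the unconstrained case, $\det\Sigma_n(x)\le\det\Sigma_{k-1}(x_k)$ for all $x\in\mathcal X$ and $k\in T$. For $n>2n_0$ and any basis, Lemma 6 therefore gives

$$\max_x\det\Sigma_n(x)\le Cn^{-P}\prod_iJ(a_i,T).\tag{6}$$

The standard basis gives the first bound in (2). The second follows from $\lambda_{\max}(\Sigma_n)\le(Cn)^{P-1}\det\Sigma_n$. ∎

For (3), boundedness of the covariances and the noisy entropy rule give, for every $k\in T$,

$$\lambda_{\max}(\Sigma_n(x))\le C\log\det(I+\Lambda^{-1}\Sigma_n(x))\le C\log\det(I+\Lambda^{-1}\Sigma_{k-1}(x_k))\le C\operatorname{tr}\Sigma_{k-1}(x_k).$$

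Average over $T$ and apply the first part of Lemma 6.

## D Proof of Theorem 2

Let $\Gamma_l=\Gamma_l(n)$ be the maximum information gain of $g_l$ at unit noise. The properties of $\log\det$ listed in the Overview give

$$\gamma_p(n)\asymp\max\{\Gamma_l:W_{pl}\ne0\}.\tag{7}$$

### D.1 Step 1: a matrix lower bound for any design

Fix $\zeta>0$. Choose $R$ so that $\{|x|\le R\}$ contains both $\mathcal X$ and $\mathcal X-\mathcal X$. Take $\psi_l$ from Lemma 8 with exponent $\zeta$, and put $h_{l,x}=w_l\psi_l(\cdot-x)$. Then $h_{l,x}(x)=w_l$ and

$$\int_{\mathcal X}E_n(h_{l,x})\,dx\le C\|\psi_l\|^2+C\sum_{k=1}^n\int_{\mathcal X}\psi_l(x_k-x)^2dx\le\frac{Cn^{1+\zeta}}{\Gamma_l}.$$

By Markov's inequality and Lemma 4, there is a set $Z_n$ with $|Z_n|\le Cn^{-\zeta}$ such that

$$\Sigma_n(x)\succeq n^{-1-2\zeta}\,\Gamma_l\,w_lw_l^\top\qquad\text{for all }l\text{ and all }x\in\mathcal X\setminus Z_n.\tag{8}$$

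Together with (7), this proves part 2 whenever $2\zeta<\varepsilon$.

### D.2 Step 2: a matching determinant bound

For the given $n$, order the latent GPs so that $\Gamma_1\ge\dots\ge\Gamma_L$. Let $l_1<\dots<l_P$ be the indices $l$ for which $w_l\notin\operatorname{span}(w_1,\dots,w_{l-1})$. Let $a_1,\dots,a_P$ be the basis dual to $w_{l_1},\dots,w_{l_P}$. Only finitely many such bases occur as $n$ varies, so the constants below are uniform.

For $l<l_i$, the vector $w_l$ lies in the span of $w_{l_1},\dots,w_{l_{i-1}}$, so $a_i^\top w_l=0$. Hence $a_i^\top f$ involves only the $g_l$ with $l\ge l_i$. Subadditivity gives $J(a_i,T)\le C\Gamma_{l_i}$, and (6) becomes

$$\max_x\det\Sigma_n(x)\le Cn^{-P}\prod_i\Gamma_{l_i}.\tag{9}$$

### D.3 Step 3: comparison

Put

$$M=\frac{n^{-1-2\zeta}}P\sum_i\Gamma_{l_i}w_{l_i}w_{l_i}^\top\succ0.$$

For $x\in\mathcal X\setminus Z_n$, all eigenvalues of $M^{-1/2}\Sigma_n(x)M^{-1/2}$ are at least one, by (8). Their product is at most $Cn^{2P\zeta}$, by (9). Thus $\Sigma_n(x)\preceq Cn^{2P\zeta}M$, and (7) yields

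$$\Sigma_n(x)_{pp}\le Cn^{2P\zeta}\gamma_p(n)/n.$$

Taking $\delta=\zeta=\varepsilon/(3P)$ proves part 1.

### D.4 Step 4: consistency

The functions $x\mapsto\Sigma_n(x)_{pp}^{1/2}$ decrease in $n$. They are equicontinuous, since their increments are bounded by $\operatorname{Var}(f_p(x)-f_p(x'))^{1/2}$. So they converge uniformly to a continuous limit.

If $\gamma_p(n)=O(n^{1-c})$, part 1 with $\varepsilon<c$ shows that the limit vanishes almost everywhere. It then vanishes on the closure of the interior of $\mathcal X$. Finally, $V_n\le\max_x\operatorname{tr}\Sigma_n(x)\to0$. ∎

## E Proof of Theorem 3

### E.1 Preliminaries

We write $a\lessapprox b$ if $a\le(\log n)^Kb$ for some constant $K$ and all large $n$. Let $N_n(x,\ell)$ count the first $n$ queries within distance $\ell$ of $x$, so that

$$\int_{\mathbb R^D}N_n(x,\ell)\,dx=Cn\ell^D.$$

Set

$$s=\nu+\frac D2,\qquad\ell_1=n^{-1/(2\nu+D)},\qquad\ell_2=n^{-1/(2\nu+2m+D)},$$

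$$d_n=(n\ell_1^D)^{-1}(n\ell_2^D)^{-(P-1)}=n^{\kappa-P}.$$

The RKHS of $g$ is $H^s(\mathbb R^D)$ with an equivalent norm (Wendland, 2004, Theorem 10.12). A latent test function $u$ corresponds to the vector $h$ with $h_1=u$ and $h_p=(G*u)(\cdot-r_pe_1)$. We write $E_n(u)$ for its energy, computed with the latent norm.

For $t>0$, the kernel $B_t$ is positive, integrable and smooth away from the origin, and it decays exponentially together with its derivatives (Stein, 1970, Chapter V, §3). This has three consequences.

- The function $B_m-G$ is Schwartz. Hence $|\hat G(\omega)|\le C(1+|\omega|)^{-m}$, and $G\in L^2$ because $m>D/2$.
- For smooth compactly supported $\varphi$, we have $G*(1-\Delta)^{m/2}\varphi=\varphi-R*\varphi$ with a fixed Schwartz function $R$.
- At distance at least $0.05$ from the support of $\varphi$, we have $|(1-\Delta)^{m/2}\varphi|\le C\|\varphi\|_{L^1}$. To see this, write the operator as $(1-\Delta)^j$ applied to convolution with $B_{2j-m}$, for an integer $j>m/2$.

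Lemma 7 therefore applies to $f_1$ with $\tau=\nu$, and to $f_2,\dots,f_P$ with $\tau=\nu+m$. In particular,

$$\gamma_1(n)\le Cn^\alpha,\qquad\gamma_p(n)\le Cn^\beta\quad(p\ge2).\tag{10}$$

Let $\mathcal A=[0,\frac12]\times[0,1]^{D-1}$. A *window* of $x$ is a closed ball of radius $0.05$ around some $x-r_pe_1$. We use three geometric facts.

- For $x\in\mathcal A$, all windows are at distance at least $0.05$ from $\mathcal X$.
- For $x\in\mathcal U$, all windows lie in $\mathcal A$.
- No window of any $x\in\mathcal X$ meets $\mathcal U$.

### E.2 Step 1: a lower bound on the determinant in $\mathcal A$

Fix a smooth function $0\le\phi\le1$, supported in the unit ball, with $\phi(0)=1$. Put $\phi_{x,\ell}=\phi((\cdot-x)/\ell)$. For $t\ge0$ and $\ell\le1$ we have $\|\phi_{x,\ell}\|_{H^t}^2\le C\ell^{D-2t}$.

Fix $m'$ with $D/2<m'<\min(m,D)$. Let $x\in\mathcal A$ and $\ell\le0.05$.

*Test function for the first output.* Take $u=\phi_{x,\ell}$. Its output vector at $x$ is $e_1$. Fourier inversion gives

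$$\sup|G*u|\le C\int|\omega|^{-m'}\ell^D|\hat\phi(\ell\omega)|\,d\omega=C\ell^{m'}.$$

Therefore $E_n(u)\le CF_n(x,\ell)$, where

$$F_n(x,\ell)=\ell^{-2\nu}+n\ell^{2m'}+N_n(x,\ell).$$

*Test function for output $p\ge2$.* Take $u=(1-\Delta)^{m/2}\phi_{x-r_pe_1,\ell_2}$. Then

$$\|u\|_{H^s}^2\le C\ell_2^{-2\nu-2m}=Cn\ell_2^D.$$

By Section E.1, uniformly over $y\in\mathcal X$ and $q\ge2$,

$$h_1(y)=O(\ell_2^D),\qquad h_q(y)=\phi_{x+(r_q-r_p)e_1,\,\ell_2}(y)+O(\ell_2^D).$$

The delays are distinct, so $h(x)=e_p+O(\ell_2^D)$ for large $n$. Also $E_n(u)\le C(n\ell_2^D+M_n(x))$, where

$$M_n(x)=\sum_{p,q\ge2}N_n\big(x+(r_q-r_p)e_1,\ell_2\big).$$

The $P$ output vectors at $x$ form the matrix $I+O(\ell_2^D)$. Taking determinants in (5), we obtain for all large $n$, all $x\in\mathcal A$ and all $\ell\le0.05$,

$$\det\Sigma_n(x)\ge\frac c{F_n(x,\ell)\,\big(n\ell_2^D+M_n(x)\big)^{P-1}}.\tag{11}$$

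This holds for any design. In particular $\eta(x,x)\succ0$ on $\mathcal A$, and by stationarity everywhere. So Theorem 1 applies.

Note that $\ell_1^{-2\nu}=n\ell_1^D$ and $2m'>D$. By Markov's inequality, some $x\in\mathcal A$ has both $F_n(x,\ell_1)\le Cn\ell_1^D$ and $M_n(x)\le Cn\ell_2^D$. Combining this with (11), (2) and (10), the determinant rule satisfies

$$cd_n\le\max_x\det\Sigma_n(x)\le Cn^{-P}\prod_p\gamma_p(n)\le Cd_n.\tag{12}$$

This proves the opening claims of the theorem.

### E.3 Step 2: the queries do not cluster

Fix any ball of radius $\ell_2$. Let $T$ be the set of indices $n_0<k\le n$ with $x_k$ in this ball. Write $|T|=\rho n\ell_2^D$, and suppose $\rho\ge1$.

By rule (1), monotonicity and (12), each $k\in T$ has $\det\Sigma_{k-1}(x_k)\ge cd_n$. Lemma 6 gives

$$\rho^P(\ell_2/\ell_1)^D=|T|^Pd_n\le C\prod_pJ(e_p,T).$$

Apply Lemma 7 with $r=2\ell_2$. Since $\ell_2\ge\ell_1$ and $\rho\ge1$,

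$$J(e_1,T)\lessapprox\rho^\alpha(\ell_2/\ell_1)^D,\qquad J(e_p,T)\lessapprox\rho^\beta\quad(p\ge2).$$

Hence $\rho^{P-\kappa}\lessapprox1$. As $\kappa<P$, we conclude that $\rho\lessapprox1$. Therefore

$$\sup_xM_n(x)\lessapprox n\ell_2^D.\tag{13}$$

### E.4 Step 3: the queries leave no holes in $\mathcal A$

Insert (13) and the upper bound of (12) into (11). There is a constant $K$ such that, for large $n$,

$$F_n(x,\ell)\ge n\ell_1^D(\log n)^{-K}\qquad\text{for all }x\in\mathcal A\text{ and }\ell\le0.05.$$

Choose $\ell=\ell_1(\log n)^{(K+1)/(2\nu)}$. The term $\ell^{-2\nu}$ is smaller than the right side by a factor $\log n$. The term $n\ell^{2m'}$ is smaller by a power of $n$. Thus, for large $n$,

$$N_n(x,\ell)\ge\mu:=\tfrac12n\ell_1^D(\log n)^{-K}\qquad\text{for all }x\in\mathcal A.$$

### E.5 Step 4: the delayed outputs are learned at the parametric rate in $\mathcal U$

With these choices, $\ell^D/\mu\lessapprox1/n$ and $\ell^{2s}\lessapprox1/n$. The first output observes $u$ directly, so Lemma 5 gives

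$$\int_{\mathcal A}u^2\lessapprox\frac{E_n(u)}n,$$

uniformly over $u\in H^s(\mathbb R^D)$.

For $x\in\mathcal U$ the windows lie in $\mathcal A$. Cauchy–Schwarz then gives $h_p(x)^2\le\|G\|_{L^2}^2\int_{\mathcal A}u^2$ for $p\ge2$. By Lemma 4,

$$\max_{x\in\mathcal U}\Sigma_n(x)_{pp}\lessapprox\frac1n\qquad(p\ge2).\tag{14}$$

### E.6 Step 5: few queries fall in $\mathcal U$

Suppose $x_{k+1}\in\mathcal U$ and $k$ is large. By (12), the determinant at this query is at least $ck^{\kappa-P}$. Hadamard's inequality and (14) then force, for some constant $K'>0$,

$$\Sigma_k(x_{k+1})_{11}\ge k^{\kappa-1}(\log k)^{-K'}.\tag{15}$$

Let $Q_n$ be the number of the first $n$ queries that lie in $\mathcal U$.

If $\kappa>1$, the right side of (15) eventually exceeds the prior variance. So $Q_n$ is bounded.

If $\kappa\le1$, the right side of (15) is nonincreasing in $k$. Sum (15) over the queries in $\mathcal U$, omitting a bounded number of early ones. Lemma 6 and (10) give

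$$(Q_n-C)\,n^{\kappa-1}(\log n)^{-K'}\le CQ_n^\alpha.$$

It follows that

$$(1+Q_n)^{1-\alpha}\lessapprox n^{1-\kappa}.\tag{16}$$

### E.7 Step 6: the first output stays uncertain

For $x\in\mathcal U'$ and $\ell\le0.05$, the function $\phi_{x,\ell}$ is supported in $\mathcal U$. No window meets $\mathcal U$, so its delayed outputs vanish on $\mathcal X$. Lemma 4 gives

$$\frac1{\Sigma_n(x)_{11}}\le C\big(\ell^{-2\nu}+N_n(x,\ell)\big).\tag{17}$$

If $\kappa>1$, take $\ell=0.05$. Since $N_n(x,\ell)\le Q_n$ is bounded, part 1 follows.

If $\kappa\le1$, take $\ell=0.05\,(1+Q_n)^{-1/(2\nu+D)}$. We have $\int_{\mathcal U'}N_n(x,\ell)\,dx\le C\ell^DQ_n$, so integrating (17) gives

$$\int_{\mathcal U'}\frac{dx}{\Sigma_n(x)_{11}}\le C(1+Q_n)^{1-\alpha}.$$

By Cauchy–Schwarz and (16), for some constant $K$ and all large $n$,

$$\int_{\mathcal U'}\Sigma_n(x)_{11}\,dx\ge c\,(1+Q_n)^{-(1-\alpha)}\ge\frac{n^{\kappa-1}}{(\log n)^K}.$$

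The upper bound $V_n\le Cn^{\kappa-1}$ follows from (2) and (10). This proves part 2. ∎
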